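# A Square-Root Law for Hiding the Influence Network in Quadratic Games with Bounded Actions

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how close to a Nash equilibrium a distributed algorithm can come in a quadratic network game when its messages must be differentially private in both the marginal payoffs and the influence weights, and no stability or uniqueness condition is imposed. The $n$ players have actions in $[0,1]$ and marginal payoffs in $[0,2]$, and the total absolute influence on each player is at most a fixed $K$. Let $\sigma=\mu/\epsilon$, where $\mu$ is the adjacency radius, $\epsilon$ is the privacy budget, and $\mu\le\epsilon\le1$. For every $K>1$, the optimal worst-case best-response gap is $\min\{\sqrt\sigma,\sigma\sqrt n\}$, up to factors polylogarithmic in $n/\sigma$. It is $\sigma$, up to such factors, if $K<1$ or if the network is public. The lower bound covers arbitrary messages and any finite number of rounds. The matching algorithm solves a public surrogate game in each round and is not claimed to be computationally efficient. For well-conditioned games whose unconstrained equilibrium is feasible, and sufficiently small $\sigma$, a variant using only linear algebra attains error nearly linear in $\sigma$.**

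***Index Terms*—Differential privacy, distributed computation, linear quadratic network game, lower bounds.**

## I. Introduction

In a linear quadratic network game, each player responds to her own marginal payoff and to a weighted sum of the other players' actions [2], [3]. The weights record who influences whom, and players may wish to conceal them. Wang, Ding, Leng, Ren and Shi [1] formulated this requirement as differential privacy against an eavesdropper who reads every message of a distributed equilibrium computation.

Their analysis assumes that the equilibrium is the unique solution of a linear system. Other private equilibrium seeking algorithms rely on monotonicity. With strong influence both properties can fail: there may be many equilibria, and best-response dynamics need not find any of them. An equilibrium still exists when actions are bounded, and the players can check a proposed one with a single noisy message each.

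This leads to our question. *In an arbitrary network, can an equilibrium be found privately as accurately as it can be checked?* We show that it cannot, and determine the loss up to logarithmic factors.

### A. Related Work

The closest work is [1]. Its message perturbation algorithm uses noise proportional to the horizon. Its projection algorithm is meant to remove this dependence, but discloses the network (Remark 1). Private distributed algorithms for aggregative games appear in [5], and payoff perturbation for monotone games in [6].

Liu, Farina and Ozdaglar [7] compute coarse correlated equilibria of polymatrix games against an adversary who sees a bounded number of channels. They also show that error and privacy budget cannot both vanish when all channels are seen and one edge may have constant influence. With a trusted mediator, [8] computes correlated equilibria of large games, and [9] computes Nash equilibria of aggregative games. We seek Nash equilibria with no mediator and with every channel observed.

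Our algorithm builds on private multiplicative weights [10] and the sparse vector technique [4]. Fitzsimons [11] and Zou [12] recently obtained the square-root rate for offline query release under pure privacy. We use the device of [12], in which a sparse Laplace perturbation turns a curvature bound on the log-likelihood into pure privacy, and we prove the form that we need. Lower bounds for query release do not settle our question, because an equilibrium is certified by only one query per player.

Our lower bound follows the route from path following to fixed points to games used in communication complexity [15], [16]. The vector field adapts Hirsch, Papadimitriou and Vavasis [13], and the gates and averaging adapt [14]. The comparison of random paths is a variant of an argument of Göös and Rubinstein [16]. The information bounds are in the tradition of [17]–[19]. The additional step here is to store a path on $N$ vertices in the weights of polylogarithmically many players, so that it remains readable at gap about $N^{-1/2}$.

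### B. Contributions

*System and Problem Definition:* We keep the payoffs, adjacency and eavesdropper of [1]. We bound the actions, the marginal payoffs and the total influence $K$ on each player, and allow arbitrary signs and topology. Accuracy is the largest distance of a player from her best response.

*Algorithms:* The players maintain a public surrogate game, propose its equilibrium, and correct the surrogate through rare randomized alarms. This gives gap $\tilde O(\min\{\sqrt\sigma,\sigma\sqrt n\})$ for every game in the class, provided the surrogate equilibria are computed exactly. A second algorithm avoids that computation when the equilibrium solves a well-conditioned linear system and $\sigma$ is small.

*Privacy vs Accuracy:* For each fixed $K>1$ and $\mu\le\epsilon\le1$, no distributed algorithm improves this worst-case gap by more than polylogarithmic factors. In large networks the optimal exponent of $\sigma$ therefore drops from $1$ to $1/2$ as $K$ crosses one.

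### C. Paper Outline

Section II defines the problem. Section III gives the algorithms and Section IV the lower bound. Section V contains the proofs, and Section VI concludes.

*Notation:* The symbol $[\cdot]_a^b$ denotes entrywise clipping to $[a,b]$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The law $\mathrm{Lap}(s)$ has density $e^{-|u|/s}/(2s)$. Positive constants $c,C$ are absolute, and $c_K,C_K$ depend only on $K$. The symbols $\tilde O$ and $\tilde\Theta$ hide such constants and powers of $L=\ln(2n/\sigma)$.

## II. Problem Formulation

### A. Quadratic Network Games

Each of $n\ge2$ players chooses $a_i\in[0,1]$ and receives
$$u_i=b_ia_i-\tfrac12a_i^2+\sum_{j\ne i}g_{ij}a_ia_j .$$
The data $\mathcal D=(\mathbf b,\mathbf G)$ lie in the convex set
$$\mathbb D_K=\{(\mathbf b,\mathbf G):\ \mathbf b\in[0,2]^n,\ g_{ii}=0,\ \|\mathbf G\|_\infty\le K\}.$$
The best-response map and the gap of a profile are
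$$\mathrm B(\mathbf a)=[\mathbf b+\mathbf G\mathbf a]_0^1,\qquad \mathrm{gap}(\mathbf a)=\|\mathbf a-\mathrm B(\mathbf a)\|_\infty .$$
The Nash equilibria are the profiles of gap zero. By Brouwer's theorem, one exists for all real $\mathbf b$ and $\mathbf G$.

Player $i$ knows only $\boldsymbol\theta_i\in\mathbb R^n$, where $\theta_{ii}=b_i$ and $\theta_{ij}=g_{ij}$ for $j\ne i$. Note that $\|\boldsymbol\theta_i\|_1\le K+2$.

### B. Distributed Computation with Differential Privacy

A *distributed algorithm* runs for finitely many rounds on a public connected communication graph. Each message is a function of the sender's data, her private randomness, and earlier messages. The private randomness is independent across players.

The *transcript* $\Pi$ consists of all messages and any public randomness. The output is a profile in $[0,1]^n$ determined by $\Pi$. Relaying a message tells the eavesdropper nothing new, so we treat all messages as broadcasts.

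**Definition 1** ([1], [4]). An algorithm is *private with budget $\epsilon$ under adjacency $\mu$* if
$$\mathbb P_{\mathcal D}(\Pi\in E)\le e^\epsilon\,\mathbb P_{\mathcal D'}(\Pi\in E)$$
for every event $E$ and all $\mathcal D,\mathcal D'\in\mathbb D_K$ with $\sum_i\|\boldsymbol\theta_i-\boldsymbol\theta_i'\|_1\le\mu$.

Throughout, $0<\mu\le\epsilon\le1$ and $\sigma=\mu/\epsilon$. Subdividing a segment in $\mathbb D_K$ shows that data at $\ell_1$ distance $t$ satisfy
$$\mathbb P_{\mathcal D}(\Pi\in E)\le e^{1+t/\sigma}\,\mathbb P_{\mathcal D'}(\Pi\in E).\tag{1}$$

**Definition 2.** The *optimal gap* $\mathcal E_K$ is the infimum of all $\alpha$ for which some private algorithm outputs a profile of gap at most $\alpha$, with probability at least $0.9$, on every game in $\mathbb D_K$.

### C. Model Rationale

A bound on total influence covers players who respond to averages over arbitrarily large neighborhoods. If links have weight $1/D$, then hiding one link corresponds to $\sigma=1/(\epsilon D)$. The following elementary facts serve as benchmarks.

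**Proposition 1.**

*(i) For every $K\geq0$, $\mathcal E_K\ge\sigma/2$. This holds even if $\mathbf G$ is public.*

*(ii) If $\mathbf G$ is public and only $\mathbf b$ is protected, gap $\sigma\ln(10n)$ is attainable for every $K$.*

*(iii) If $K<1$, then $\mathcal E_K\le C_K\sigma L^2$.*

**Remark 1.** Algorithm 3 of [1] does not provide a further benchmark, because it projects onto a set that depends on the private data. By [1, eq. (33)], the matrix $\mathbf K_i$ used by player $i$ is a positive multiple of $\mathbf h_i\mathbf h_i^\top$, where $\mathbf h_i^\top$ is row $i$ of $\mathbf I-\mathbf G$.

Subtracting her first two updates gives the eavesdropper $\mathbf K_i(\mathbf y_i(1)-\mathbf y_i(0))$, in the notation of [1]. This is almost surely a nonzero multiple of $\mathbf h_i$. Since $h_{ii}=1$, the row is recovered exactly, so [1, Theorem 5] does not hold as stated.

## III. Private Equilibrium Seeking in Arbitrary Networks

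### A. The Algorithm

Fix a confidence parameter $\ell\ge\ln(9n^3)$, and set
$$R=\min\{K+2,\,2n\sigma\ell\},\quad U=\Big\lceil\frac R{\sigma\ell}\Big\rceil,\quad s=8\sigma\sqrt{U\ell},\quad\Delta=s\ell .\tag{2}$$
Each player has public vectors $\mathbf c_i,\mathbf v_i\in\mathbb R^n$. They define the estimates
$$\hat\theta_{ij}=c_{ij}+R\,\frac{\sinh v_{ij}}{\sum_k\cosh v_{ik}},$$
and hence a public surrogate game $(\hat{\mathbf b},\hat{\mathbf G})$.

---

**Algorithm 1** Surrogate Equilibria with Randomized Alarms

**Initialize:** If $R=K+2$, set $\mathbf c_i=0$. Otherwise player $i$ broadcasts $\mathbf c_i$, obtained by adding independent $\mathrm{Lap}(2\sigma)$ noise to the entries of $\boldsymbol\theta_i$.

She sets $\mathbf v_i=0$ and a secret counter $W_i=1$. She also draws a secret vector $\boldsymbol\zeta_i$ with independent entries, each $\mathrm{Lap}(s/\sqrt{2U})$ with probability $2e^{-\ell}$ and zero otherwise.

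**Repeat** until a round has no alarm:

1. Let $\mathbf x$ be the lexicographically first equilibrium of the surrogate game. Let $\mathbf z_i$ be $\mathbf x$ with entry $i$ replaced by $1$.
2. Player $i$ computes
$$\delta_i=(\boldsymbol\theta_i+\boldsymbol\zeta_i-\hat{\boldsymbol\theta}_i)^\top\mathbf z_i,\qquad w_\pm=e^{(\pm\delta_i-2\Delta)/s},\qquad W_i'=W_i+w_++w_- .$$
She broadcasts an *alarm* $y_i=\pm1$ with probability $w_\pm/W_i'$, and $y_i=0$ otherwise. After $U$ alarms she retires and always sends $0$.
3. If $y_i=0$, she sets $W_i\leftarrow W_i'$. Otherwise she sets $W_i\leftarrow1$, and everyone sets $\mathbf v_i\leftarrow\mathbf v_i+(\Delta/R)y_i\mathbf z_i$.

**Output:** The last $\mathbf x$.

---

The proposals need not converge. Each player's estimate can be corrected only a few times, and a proposal that nobody corrects is nearly an equilibrium of the true game.

### B. Main Results

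**Theorem 1.** *For every $K\ge0$, Algorithm 1 is private with budget $\epsilon$ and stops within $2n^2+1$ iterations. On every game in $\mathbb D_K$, with probability at least $1-9n^3e^{-\ell}$,*
$$\mathrm{gap}(\mathbf x)\le3\Delta\le24\,\ell^{3/2}\min\big\{\sqrt{(K+3)\sigma},\ \sigma\sqrt{2n}\big\}.$$

Step 1 requires solving a game, and we make no claim about its running time. When the equilibrium solves a well-conditioned linear system, matrix inversion can replace this step. Let $J=\lceil\log_2(2/\sigma)\rceil$.

---

**Algorithm 2** Surrogate Newton Steps

**Initialize** once, as in Algorithm 1, and set $\mathbf x=0$. **Repeat** $J$ times:

1. The players broadcast the entries of $\mathbf r=\mathbf b-(\mathbf I-\mathbf G)\mathbf x+\boldsymbol\nu$, with fresh independent $\nu_i\sim\mathrm{Lap}(J\sigma)$.
2. Let $\mathbf u=(\mathbf I-\hat{\mathbf G})^{-1}\mathbf r$, or let $\mathbf u$ be a nonzero null vector if this matrix is singular. Let $\mathbf z_i$ be $\mathbf u/\|\mathbf u\|_\infty$ with entry $i$ replaced by $0$. Run Steps 2 and 3 of Algorithm 1. Repeat this step until a round has no alarm.
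3. Set $\mathbf x\leftarrow[\mathbf x+\mathbf u]_0^1$.

**Output:** The last $\mathbf x$.

---

**Theorem 2.** *Algorithm 2 is private on $\mathbb D_K$ with budget $2\epsilon$, and solves at most $2n^2+J$ linear systems. Suppose that*
$$\|(\mathbf I-\mathbf G)^{-1}\|_\infty\le\kappa,\qquad\mathbf a^*=(\mathbf I-\mathbf G)^{-1}\mathbf b\in[0,1]^n,\qquad9\kappa\Delta\le1 .$$
*Then, with probability at least $1-9n^3Je^{-\ell}$,*
$$\|\mathbf x-\mathbf a^*\|_\infty\le(1+3\kappa J\ell)\,\sigma .$$

The condition $9\kappa\Delta\le1$ holds whenever $\sigma\le[72^2(K+3)\kappa^2\ell^3]^{-1}$. For fixed $K$ and $\kappa$, both this condition and the error depend only polylogarithmically on $n$. Best-response dynamics need not be stable.

## IV. The Price of Hiding the Network

**Theorem 3.** *There is an absolute constant $p$ such that, for every $K>1$, all $n\ge2$ and all $0<\mu\le\epsilon\le1$,*
$$\mathcal E_K\ge c_KL^{-p}\min\{\sqrt\sigma,\ \sigma\sqrt n\}.$$

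Combining this with Proposition 1 and Theorem 1, taken with $\ell=\ln(90n^3)$, gives
$$\mathcal E_K=\begin{cases}\tilde\Theta(\sigma),&K<1,\\[2pt]\tilde\Theta\big(\min\{\sqrt\sigma,\ \sigma\sqrt n\}\big),&K>1.\end{cases}$$

The square root has the following origin. A row of weights with $\ell_1$ norm one can store $N$ bits, each readable with margin $N^{-1/2}$. Privacy lets the owner reveal only $O(1/\sigma)$ nats about them. We build games in which finding an equilibrium requires revealing a number of nats of order $N$.

**Remark 2.** The same results determine the optimal gain from deviating. By strong concavity, player $i$ can gain at least $\frac12(a_i-\mathrm B_i(\mathbf a))^2$. Conversely, the function $t\mapsto\max_{a\in[0,1]}(ta-a^2/2)$ has a $1$-Lipschitz derivative. An exact best response to a slope that is wrong by $3\Delta$, as in Algorithm 1, therefore loses at most $\frac92\Delta^2$. For $K>1$, the optimal worst-case value of the largest gain is thus $\tilde\Theta(\min\{\sigma,n\sigma^2\})$.

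## V. Proofs of Statements

### A. Proof of Proposition 1

(i) Take $\mathbf G=0$ and $b_1\in\{0,\sigma\}$, with the other entries fixed. The sets of profiles with gap below $\sigma/2$ in these two games are disjoint. Success on both would give $0.9\le0.1e^2$ by (1), which is false.

(ii) Broadcast $\mathbf b$ with $\mathrm{Lap}(\sigma)$ noise and output an equilibrium of the perturbed game. Its gap is at most the largest noise magnitude.

(iii) Run $T=\lceil L/(1-K)\rceil$ rounds of $\mathbf x\leftarrow[\mathbf b+\mathbf G\mathbf x+\boldsymbol\nu]_0^1$ with $\mathrm{Lap}(T\sigma)$ noise. This is private by composition. Since $\mathrm B$ is a $K$-contraction, the final distance to the equilibrium is at most
$$K^T+\frac{T\sigma\ln(10nT)}{1-K}$$
with probability at least $0.9$. The gap is at most twice this distance. ∎

### B. Proof of Theorem 1

We begin with a version of the smoothing principle of [12].

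**Lemma 1.** *Let $f:\mathbb R\to(0,1]$ be smooth with $(\ln f)''\ge-1$. Let $\bar f$ be its convolution with the $\mathrm{Lap}(1)$ density. For $\ell\ge2$ and $\lambda=2e^{-\ell}$, the function $F=(1-\lambda)f+\lambda\bar f$ satisfies $|F'|\le2\sqrt{2\ell}\,F$.*

*Proof.* Differentiating the density gives $|\bar f'|\le\bar f$. Fix $t$, and put $k=|(\ln f)'(t)|$ and $k_0=1+\sqrt{2\ell}$.

If $k\le k_0$, then $(1-\lambda)|f'(t)|\le k_0F(t)$.

If $k>k_0$, integrate in the direction in which $f$ increases:
$$\bar f(t)\ge\frac{f(t)}2\int_0^\infty e^{(k-1)u-u^2/2}\,du\ge\frac{f(t)}2\,e^{(k-1)^2/2}.$$
The function $ke^{-(k-1)^2/2}$ decreases for $k\ge2$. Hence
$$|f'(t)|=kf(t)\le2k_0e^{-\ell}\bar f(t)\le k_0F(t).$$
In both cases $|F'|\le(k_0+1)F\le2\sqrt{2\ell}\,F$. □

**Lemma 2.** *Initialize as in Algorithm 1, and run Steps 2 and 3 for at most $T$ rounds, with any $\mathbf z_i\in[-1,1]^n$ chosen from the public history.*

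*(i) For a fixed transcript, the factor contributed to its likelihood by the messages $y_i$ has a logarithm that is $1/(2\sigma)$-Lipschitz in the data, in the $\ell_1$ norm.*

*(ii) With probability at least $1-(3n^2+3nT)e^{-\ell}$, every message $y_i=0$ is sent in a round with $|(\boldsymbol\theta_i-\hat{\boldsymbol\theta}_i)^\top\mathbf z_i|<3\Delta$.*

*Proof.* (i) The transcript determines all $\mathbf z_i$ and $\hat{\boldsymbol\theta}_i$. Split the rounds before a player retires into at most $U$ epochs, each ending at an alarm or at the end of the transcript.

Given $\boldsymbol\zeta_i$, the probabilities $W_i/W_i'$ of sending zero telescope within an epoch. An epoch therefore has probability $1/W_i'$ if it contains no alarm, and $w_\pm/(W_iW_i')$ otherwise, with all quantities taken in its last round.

Consider one coordinate of $\boldsymbol\theta_i+\boldsymbol\zeta_i$. In this coordinate $\ln w_\pm$ is affine. Each of $\ln W_i$ and $\ln W_i'$ is the logarithm of a sum of exponentials of affine functions with slopes in $[-1/s,1/s]$. Its second derivative is a variance of these slopes, and is at most $1/s^2$. Thus the conditional log-likelihood has second derivative at least $-2U/s^2$ in each coordinate.

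Average over the corresponding entry of $\boldsymbol\zeta_i$, and apply Lemma 1 after rescaling. The logarithm of the average is Lipschitz in that coordinate with constant
$$2\sqrt{2\ell}\cdot\frac{\sqrt{2U}}s=\frac1{2\sigma}.$$
Averaging over the remaining entries preserves this bound on likelihood ratios. Changing the coordinates one at a time proves (i).

(ii) We exclude four events.

- Some $\boldsymbol\zeta_i$ is nonzero. This has probability at most $2n^2e^{-\ell}$.
- Some $\|\boldsymbol\theta_i-\mathbf c_i\|_1$ exceeds $R$. This has probability at most $n^2e^{-\ell}$.
- Some alarm has $y_i\delta_i\le\Delta$. Such an alarm has conditional probability at most $e^{-\ell}$, so the total is at most $2nTe^{-\ell}$.
- A player who has not retired sends zero while $|\delta_i|\ge3\Delta$.

In the fourth event $W_i'\ge e^\ell$. Within an epoch, consider the process that equals the counter until the alarm and zero afterwards. It is a nonnegative martingale started at one, so it reaches $e^\ell$ with probability at most $e^{-\ell}$. The fourth event therefore has probability at most $nTe^{-\ell}$.

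It remains to show that nobody retires outside these events. Define
$$\Psi(\mathbf v)=\ln\Big(\frac1n\sum_j\cosh v_j\Big)-\frac{(\boldsymbol\theta_i-\mathbf c_i)^\top\mathbf v}R .$$
Then $\Psi(0)=0$ and $\Psi\ge-\ln(2n)\geq-\ell$. Its gradient at $\mathbf v_i$ is $(\hat{\boldsymbol\theta}_i-\boldsymbol\theta_i)/R$, and its second derivative along any $\mathbf z\in[-1,1]^n$ is at most one.

Each alarm has $y_i\delta_i>\Delta$, so it lowers $\Psi$ by at least $\Delta^2/(2R^2)$. By (2), the number of alarms of player $i$ is at most $2R^2\ell/\Delta^2\le U/32<U$. □

We now prove the theorem. The log-density of the broadcast centers, if there are any, is $1/(2\sigma)$-Lipschitz in the data. By Lemma 2(i), the log-likelihood of the whole transcript is $1/\sigma$-Lipschitz. The budget is therefore $\mu/\sigma=\epsilon$.

Every iteration but the last contains an alarm, and $U\le2n$. Hence there are at most $2n^2+1$ iterations, and Lemma 2(ii) fails with probability at most $9n^3e^{-\ell}$.

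In the last iteration,
$$x_i=[\hat{\boldsymbol\theta}_i^\top\mathbf z_i]_0^1,\qquad\mathrm B_i(\mathbf x)=[\boldsymbol\theta_i^\top\mathbf z_i]_0^1 ,$$
so the gap is at most $3\Delta$. The stated bound follows from $U\le\min\{2n,(K+3)/\sigma\}$. ∎

### C. Proof of Theorem 2

Since $\mathbf x\in[0,1]^n$, the log-densities of the $J$ residual broadcasts add $1/\sigma$ to the Lipschitz constant found above. This gives budget $2\epsilon$. Each pass through Step 2 contains an alarm or ends a stage, so there are at most $nU+J\le2n^2+J$ passes.

With probability at least $1-9n^3Je^{-\ell}$, the conclusion of Lemma 2(ii) holds and all $|\nu_i|\le J\sigma\ell$. We work on this event. Write $\mathbf A=\mathbf I-\mathbf G$, and let all norms be $\|\cdot\|_\infty$.

At the end of a stage,
$$\|(\mathbf G-\hat{\mathbf G})\mathbf u\|\le3\Delta\|\mathbf u\|\le\frac{\|\mathbf u\|}{3\kappa}.$$
Since $\|\mathbf A\mathbf u\|\ge\|\mathbf u\|/\kappa$, the vector $\mathbf u$ is not a null vector of $\mathbf I-\hat{\mathbf G}$. Thus $(\mathbf I-\hat{\mathbf G})\mathbf u=\mathbf r$, which gives $\|\mathbf u-\mathbf A^{-1}\mathbf r\|\le\|\mathbf u\|/3$. It follows that $\|\mathbf u-\mathbf A^{-1}\mathbf r\|\le\frac12\|\mathbf A^{-1}\mathbf r\|$.

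Now $\mathbf A^{-1}\mathbf r=\mathbf a^*-\mathbf x+\mathbf A^{-1}\boldsymbol\nu$, so
$$\|\mathbf x+\mathbf u-\mathbf a^*\|\le\tfrac12\|\mathbf x-\mathbf a^*\|+\tfrac32\kappa J\sigma\ell .$$
Clipping does not increase the error. After $J$ stages it is at most $2^{-J}+3\kappa J\sigma\ell$, and $2^{-J}\le\sigma$. ∎

### D. Proof of Theorem 3

We encode a path in a fixed-point problem (Lemma 3), encode that problem in a game (Lemma 4), and show that privacy conceals the end of the path (Lemma 5).

Let $N=2^m$. A *graph* $\Gamma$ will mean a loop-free directed graph on $\{0,1\}^m$ with all in-degrees and out-degrees at most one. Its tables $S(v),P(v)\in\{\pm1\}^{m+1}$ encode the successor and predecessor of $v$, or their absence.

We say that $\Gamma$ *ends at* $v^*\ne0$ if it consists of a path from $0$ to $v^*$ and of cycles covering any remaining vertices.

Put $d=2m+2$ and $\Omega=[-\frac12,\frac32]^d$. The unit cubes centered at the points of $\{0,1\}^d$ tile $\Omega$, and we call them *cells*. Let $\mathcal C(v)$ be the open cell centered at $(v,v,0,0)$.

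**Lemma 3.** *For each graph ending at $v^*$ there is a map $F:\Omega\to\Omega$ with the following properties.*

*(a) It is $C\sqrt d$-Lipschitz in $\|\cdot\|_\infty$.*

*(b) On $\Omega\cap2^{-q}\mathbb Z^d$, it is computed to accuracy $2^{-q}$ by a Boolean circuit of size polynomial in $d$ and $q$. The circuit makes one look-up in $S$ and one in $P$, and is otherwise independent of the graph.*

*(c) If $\|F(\mathbf x)-\mathbf x\|_\infty\le\delta:=c/\sqrt d$, then $\mathbf x\in\mathcal C(v^*)$.*

*Proof.* **The curves.** Route each edge $(u,v)$ through $\{0,1\}^{d-1}$ as
$$(u,u,0)\to(u,v,0)\to(u,v,1)\to(v,v,1)\to(v,v,0),$$
flipping differing bits one at a time from left to right.

A point $(u,w,0)$ with $w\neq u$ can lie only on the route leaving $u$. A point $(u,w,1)$ can lie only on the route entering $w$. The routes therefore form one path from the origin to $(v^*,v^*,0)$, together with disjoint cycles. The entries $S(u)$ and $P(w)$ determine whether $(u,w,\cdot)$ is visited, and if so its neighbors.

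Append a last coordinate equal to $0$, and call its direction $\mathbf e_d$ vertical. Extend the path backwards by $2\mathbf e_d\to\mathbf e_d\to0$.

Suppose a cell center $\mathbf w$ has predecessor $\mathbf w+\mathbf u$ and successor $\mathbf w+\mathbf u'$. Draw an oriented curve from $\mathbf w+\mathbf u/2$ to $\mathbf w+\mathbf u'/2$. For $\mathbf w=\mathbf e_d$, use the segment. In all other cases $\mathbf u\perp\mathbf u'$, and we use the quarter circle of radius $\frac12$ centered at $\mathbf w+(\mathbf u+\mathbf u')/2$.

**The field.** For $\mathbf x$ in such a cell, let $\boldsymbol\pi$ be a nearest point of its curve, and let $\boldsymbol\tau$ be the unit tangent there. Put $\boldsymbol\nu=10(\mathbf x-\boldsymbol\pi)$ and $r=\|\boldsymbol\nu\|_2$. The point $\boldsymbol\pi$ is also nearest on the full circle or line, so $\boldsymbol\nu\perp\boldsymbol\tau$. Define
$$f_0(\mathbf x)=\begin{cases}(1-2r)\boldsymbol\tau-(1-r)\boldsymbol\nu,&r\le1,\\(r-2)\boldsymbol\tau+(r-1)\mathbf e_d,&1\le r\le2,\\\mathbf e_d,&r\ge2.\end{cases}$$
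In unvisited cells set $f_0=\mathbf e_d$.

These definitions agree on common faces. On a face crossed by a curve, $\boldsymbol\pi$ is the center of the face and $\boldsymbol\tau$ is its oriented normal, from either side. Every other face is at distance at least $\frac12$ from the curve, so $f_0=\mathbf e_d$ there.

On the boundary of $\mathcal C(v^*)$ use the same face values. Extend them inwards from the center $\mathbf w$ by
$$f_0(\mathbf w+t(\mathbf x-\mathbf w))=tf_0(\mathbf x),\qquad0\le t\le1 .$$

Outside $\mathcal C(v^*)$ we have $\|f_0\|_2\ge\frac14$. For $r\le1$, this follows from $(1-2r)^2+r^2(1-r)^2\ge\frac1{16}$. For $1\le r\le2$, it follows from $\boldsymbol\tau^\top\mathbf e_d\le0$.

Let $\bar{\mathbf x}$ be $\mathbf x$ with its last coordinate set to zero, and put
$$f(\mathbf x)=f_0(\mathbf x)-\max\{x_d-\tfrac12,0\}\,\bar{\mathbf x},\qquad F(\mathbf x)=[\mathbf x+f(\mathbf x)]_{-1/2}^{3/2}.$$
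For $x_d\ge\frac12$, the horizontal part of $f_0$ is a nonpositive multiple of $\bar{\mathbf x}$. Hence $\|f\|_2\ge\frac14$ outside $\mathcal C(v^*)$ as well.

**Properties (a) and (b).** Where $r\le2$, the distance to the curve is at most $\frac15$, which is less than its radius. There $\boldsymbol\pi$ and $\boldsymbol\tau$ have derivatives bounded by an absolute constant. So $f_0$ is $C$-Lipschitz in the Euclidean norm on each cell other than $\mathcal C(v^*)$.

Passing to $\|\cdot\|_\infty$ costs a factor $\sqrt d$. The inward extension, the added term and the clipping change only the constant, which proves (a).

To compute $F$, round $\mathbf x$ to a cell center, make the two look-ups, and evaluate the formulas by arithmetic and square roots. This proves (b).

**Property (c).** Choose $c\le\frac1{100}$ so small that $f$ changes by at most $\frac12$ over distance $\delta$. Suppose $\|F(\mathbf x)-\mathbf x\|_\infty\le\delta$.

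Assume first that $x_d\ge\frac32-\delta$. The horizontal part of $f$ is then $-\lambda\bar{\mathbf x}$ with $\lambda\ge\frac12$, so $|x_j|\le2\delta$ for all $j<d$. Thus $\mathbf x$ lies in the cell of $\mathbf e_d$ with $r\le\frac15$. This gives $F_d(\mathbf x)-x_d\le-\frac35$, a contradiction.

Assume next that $x_d<\frac32-\delta$ and that $\mathbf x$ is within $\delta$ of another face of $\Omega$. On that face $f_d=1$, so $f_d(\mathbf x)\ge\frac12$. Then $F_d(\mathbf x)-x_d>\delta$, again a contradiction.

Therefore $\mathbf x$ is farther than $\delta$ from the boundary, and no coordinate is clipped. Then $\|f(\mathbf x)\|_2\le\delta\sqrt d<\frac14$, so $\mathbf x\in\mathcal C(v^*)$. □

Fix $K>1$, and put $\gamma=\min\{K,2\}$ and $A=3+1/(\gamma-1)$. The *state* of a profile $\mathbf a$ is the point $\mathbf x=(2a_j-\frac12)_{j\le d}\in\Omega$.

**Lemma 4.** *There are absolute constants $m_0,p_1$ and, for $m\geq m_0$, integers $Q=Q(m)\le m^{p_1}$ such that the following holds. Let $0<\rho\le1$ and $\eta=\rho/(A\sqrt N)$. There are games $\mathcal D(Y)\in\mathbb D_K$, indexed by $Y\in\{\pm1\}^{Q\times N}$, with at most $Nm^{p_1}\log_\gamma(1/\eta)$ players and with these properties.*

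*(a) Only the data of $Q$ players, called keepers, depend on $Y$. The data of keeper $i$ depend only on the row $Y_i$. Any two of the games are at $\ell_1$ distance at most $2\rho Q$.*

*(b) Each keeper is assigned one bit position in one of the tables $S,P$. For a graph $\Gamma$, let $\mathbb P_\Gamma$ make the $Y_{iv}$ independent, with $Y_{iv}$ equal to the assigned bit at vertex $v$ with probability $\frac23$. If $\Gamma$ ends at $v^*$, then with probability at least $0.95$, every profile of gap at most $\eta/2$ in $\mathcal D(Y)$ has its state in $\mathcal C(v^*)$.*

*Proof.* Write $\xi_i=2a_i-1$, and choose $b_i=(1+\beta_i-\sum_jg_{ij})/2$ for an offset $\beta_i$. A gap of at most $\eta/2$ means that
$$\Big|\xi_i-\big[\beta_i+\textstyle\sum_jg_{ij}\xi_j\big]_{-1}^1\Big|\le\eta\quad\text{for all }i.\tag{3}$$
We use two kinds of players. A *linear player* has $|\beta_i|+\sum_j|g_{ij}|\le1$. An *amplifier* has $\beta_i=0$ and a single weight $-\gamma$. Both are allowed in $\mathbb D_K$. We describe the game and, at the same time, analyze an arbitrary profile satisfying (3).

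**Sign gates.** A sign gate is a linear player followed by a chain of $2\lceil\frac12\log_\gamma(1/\eta)\rceil$ amplifiers. Suppose its inputs are within $\eta$ of values at which its affine form has modulus at least $A\eta$. We claim that its output is within $\eta$ of the sign of the form.

By symmetry, let the sign be positive. Let $t_k$ be $(-1)^k$ times the value of $\xi$ after $k$ amplifiers. By (3),
$$t_0\ge(A-2)\eta,\qquad t_{k+1}\ge\min\{1,\gamma t_k\}-\eta .$$
Since $A\eta\le1$, we have $\gamma(1-\eta)\ge1$. Induction gives
$$t_k\ge\min\Big\{1-\eta,\ \Big(\frac1{\gamma-1}+\gamma^k\Big)\eta\Big\},$$
which proves the claim.

We have $A\eta\le N^{-1/2}$. For large $m$, sign gates therefore work at all the inverse-polynomial margins used below. In particular they compute majorities of $O(m)$ bits, and they compute NAND as the sign of $(1-\xi_1-\xi_2)/3$. So they simulate Boolean circuits without accumulating error.

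**Look-ups.** Let $\chi_v=((-1)^{u^\top v})_{u\in\{0,1\}^m}$ and $H_v=(\chi_v,-\chi_v)$. These $N$ vectors are orthogonal, have squared norm $2N$, and have entries summing to zero.

Given the bits of an address $v$, a circuit with $O(Nm)$ gates writes $H_v$ on $2N$ players. Keeper $i$ has offset zero, and her weights on these players are
$$\mathbf g_i=\frac\rho{2N^{3/2}}\sum_wY_{iw}H_w .$$
Thus $b_i=\frac12$, and
$$\|\mathbf g_i\|_1\le\sqrt{2N}\,\|\mathbf g_i\|_2=\rho,\qquad\mathbf g_i^\top H_v=\frac{\rho Y_{iv}}{\sqrt N}=A\eta\,Y_{iv}.$$
The keeper can therefore serve as the linear player of a sign gate with output $Y_{iv}$.

For each output bit of each look-up, use $18m+1$ separate keepers and take their majority. By Hoeffding's inequality, this majority is wrong at a given address with probability at most $e^{-m}$.

**Feedback.** Let $\Lambda=C\sqrt d$ be the Lipschitz bound for $F$. Take the least $q$ with $(\Lambda+2)2^{-q}\le\delta/2$, and put $M=\lceil8d/\delta\rceil$. We use $M$ copies of the circuit of Lemma 3(b), each with its own keepers.

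Copy $k\in\{0,\dots,M-1\}$ compares each of $\xi_1,\dots,\xi_d$ with every threshold $t\in2^{-q}(\mathbb Z+k/M)\cap[-1,1]$. It does so with sign gates on $(\xi_j-t)/2$.

Call the copy *good* if all these differences satisfy $|\xi_j-t|\ge2^{-q}/(2M)$. The thresholds of all copies together are $2^{-q}/M$-separated. Each coordinate therefore spoils at most one copy, so at most $d$ copies are not good.

From its comparisons, a good copy computes a point $\mathbf x^k\in\Omega\cap2^{-q}\mathbb Z^d$ within $2^{-q}$ of the state $\mathbf x$. If all majorities are correct, it then computes bits $\omega_{kjh}\in\{\pm1\}$ with
$$\Big|\sum_{h=1}^q2^{-h}\omega_{kjh}-\big(F_j(\mathbf x^k)-\tfrac12\big)\Big|\le2^{1-q}.$$

Finally, player $j\le d$ is a linear player with offset zero and with weight $2^{-h}/M$ on the output $\omega_{kjh}$, for all $k$ and $h$. By (3),
$$\|\mathbf x-F(\mathbf x)\|_\infty\le(\Lambda+2)2^{-q}+\frac{2d}M+2\eta\le\delta$$
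for large $m$. Lemma 3(c) gives $\mathbf x\in\mathcal C(v^*)$.

Some majority is wrong at some address with probability at most $2M(m+1)Ne^{-m}$, which is below $0.05$ for large $m$. There are $Q=2M(m+1)(18m+1)$ keepers, and the number of gates is at most $N$ times a polynomial in $m$. This gives the stated sizes. □

Now run a private algorithm on $\mathcal D(Y)$, with $Y\sim\mathbb P_\Gamma$. Let $\mathsf T_\Gamma$ be the law of its transcript, and put $I_0=1+2\rho Q/\sigma$.

**Lemma 5.** *For every graph $\Gamma$,*
$$\sum_{e\in\Gamma}\mathrm{KL}(\mathsf T_\Gamma\,\|\,\mathsf T_{\Gamma-e})\le\tfrac98I_0,$$
*where $\Gamma-e$ is $\Gamma$ with the edge $e$ deleted.*

*Proof.* All expectations are under $\mathbb P_\Gamma$. By (1) and Lemma 4(a), the mutual information satisfies $I(Y;\Pi)\le I_0$.

Let $\psi_{iv}=\mathbb E[Y_{iv}\mid\Pi]-\mathbb EY_{iv}$. Pinsker's inequality and the independence of the bits give
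$$\sum_{i,v}\mathbb E\psi_{iv}^2\le2\sum_{i,v}I(Y_{iv};\Pi)\le2I_0.\tag{4}$$

The rows $Y_i$ are independent given $\Pi$. Indeed, the pairs consisting of each player's data and private randomness are independent at the start. Given the earlier messages, a new message depends on only one pair, so conditioning on it preserves independence.

Deleting $e=(u,w)$ changes only $S(u)$ and $P(w)$. Let $Z_e$ be the set of pairs $(i,v)$ for which the law of $Y_{iv}$ changes. It contains at most one pair for each keeper. The sets $Z_e$ are disjoint, because distinct edges have distinct tails and distinct heads.

Suppose $(i,v)\in Z_e$ and the original table bit is $z_{iv}$. The likelihood ratio of $Y_{iv}$ is $\frac54-\frac34z_{iv}Y_{iv}\in\{\frac12,2\}$. Conditional independence now gives
$$\frac{d\mathsf T_{\Gamma-e}}{d\mathsf T_\Gamma}=\prod_{(i,v)\in Z_e}\Big(1-\tfrac34z_{iv}\psi_{iv}\Big),$$
with every factor at least $\frac12$.

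We have $\mathbb E\psi_{iv}=0$, and $-\ln(1+t)\le-t+t^2$ for $t\ge-\frac12$. Therefore
$$\mathrm{KL}(\mathsf T_\Gamma\,\|\,\mathsf T_{\Gamma-e})\le\frac9{16}\sum_{(i,v)\in Z_e}\mathbb E\psi_{iv}^2 .$$
Summing over $e$ and using (4) completes the proof. □

We now prove the theorem. Enlarge $m_0$ so that $m_0\ge6$. Suppose that $m\ge m_0$ and $N\le1/\sigma$, and set
$$\rho=\frac{\sigma N}{100Q}\le1 .$$
Then $I_0=1+N/50\le N/25$. Suppose also that the games of Lemma 4 have at most $n$ players, and pad them with isolated players. Assume that a private algorithm attains gap $\eta/2$ with probability at least $0.9$ on every game.

Order the vertices uniformly at random as $v_1=0,v_2,\dots,v_N$. Independently choose $j$ uniformly from $\{N/4+1,\dots,N/2\}$. Let $\Gamma_0$ consist of the two paths
$$v_1\to\dots\to v_j\qquad\text{and}\qquad v_{j+1}\to\dots\to v_N .$$
Define
$$\Gamma_1=\Gamma_0+(v_j,v_{j+1}),\qquad\Gamma_2=\Gamma_0+(v_N,v_{j+1}).$$
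The graph $\Gamma_1$ is a single path ending at $v_N$. The graph $\Gamma_2$ is a path ending at $v_j$, together with a cycle.

By Lemma 4(b), the output state lies in $\mathcal C(v_N)$ with probability at least $0.85$ under $\Gamma_1$. It lies in $\mathcal C(v_j)$ with probability at least $0.85$ under $\Gamma_2$. These cells are disjoint, so the total variation distance satisfies
$$\mathrm{TV}(\mathsf T_{\Gamma_1},\mathsf T_{\Gamma_2})\ge0.7\tag{5}$$
for every ordering and every $j$.

Given $\Gamma_1$, the edge whose deletion yields $\Gamma_0$ is uniform among $N/4$ edges. Given $\Gamma_2$, it is uniform on the cycle, which has at least $N/2$ edges. Lemma 5, with the inequalities of Pinsker and Jensen, gives for $k=1,2$
$$\mathbb E\,\mathrm{TV}(\mathsf T_{\Gamma_k},\mathsf T_{\Gamma_0})\le\sqrt{\frac12\cdot\frac4N\cdot\frac98I_0}\le0.3 .$$
By the triangle inequality, this contradicts (5). Hence
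$$\mathcal E_K\ge\frac\eta2=\frac{\sigma\sqrt N}{200AQ}.\tag{6}$$

It remains to choose $N$. If $N\le n$, then $m\le2L$ and $\log_\gamma(1/\eta)\le C_KL$. The games then have at most $C_KNL^{p_1+1}$ players, where we may take $C_K\geq1$. Put
$$N_*=\min\Big\{\frac1\sigma,\ \frac n{C_KL^{p_1+1}}\Big\}.$$

If $N_*\ge2^{m_0}$, let $N$ be the largest power of two not exceeding $N_*$. Then (6) gives the theorem with $p=p_1+(p_1+1)/2$.

Otherwise $\min\{1/\sigma,n\}\le2^{m_0}C_KL^{p_1+1}$. In that case the theorem follows from Proposition 1(i), after decreasing $c_K$. ∎

## VI. Conclusions

For quadratic network games with bounded actions and a fixed total influence bound $K>1$, the optimal worst-case gap of private distributed equilibrium seeking is $\tilde\Theta(\min\{\sqrt\sigma,\sigma\sqrt n\})$. Approximate equilibria can thus be found privately without stability or uniqueness. In large networks, however, hiding the weights raises the gap from about $\sigma$ to about $\sqrt\sigma$.

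The boundary case $K=1$ and the exact logarithmic factors remain open. Our lower bound concerns the largest gap among the players and relies on the data being distributed. It does not settle the average gap, or the accuracy available to a trusted curator.
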